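# InLand: The Optimal Landing Rate for Strongly Convex Stiefel Problems with a Tight Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Landing methods optimize over the Stiefel manifold $\operatorname{St}(m,r)$ through infeasible iterates and are designed to regain feasibility quickly. We determine how quickly this can be done without losing the global minimizer. The setting is a smooth, strongly convex objective with condition number $\kappa$, exact gradients, and a tight relaxation to the convex hull of the manifold.

For large $\kappa$ and sufficiently large $m$, we prove that $(\frac12+o(1))\sqrt\kappa\log(r\kappa)$ infeasible queries are necessary and sufficient in the worst case. This holds even for randomized algorithms allowed $e^{\sqrt m}$ queries in total. We also determine the best possible decay exponent of the constraint violation, which is $(2+o(1))/\sqrt\kappa$ per step until the violation is within a logarithmic factor of $1/\kappa$. One algorithm, InLand, attains both bounds.

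The construction also applies to rank constraints. For a well-conditioned rank-$r$ minimizer, with $r$ large relative to $\kappa$, the optimal number of queries above rank $r$ is asymptotically $\frac12\sqrt\kappa\log r$.

## 1 Introduction

A retraction method enforces $B^\top B=I$ after every step. A Landing method lets the constraint fail and corrects it gradually (Ablin and Peyré, 2022; Ablin et al., 2024). The usual argument for Landing is its cheaper iteration. Zhou et al. (2026), who introduce ProLand for low-rank adaptation (LoRA), propose a second one: a path that leaves the manifold may end at a better solution. In their example, Landing finds the global minimum and two retraction variants do not.

ProLand is also designed to remove constraint violation rapidly. If infeasibility is useful, however, removing it too early must have a cost. This raises a question that stationarity guarantees do not address: *how infeasible must an algorithm be, and for how long, to find the global minimizer?*

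We answer it for smooth, strongly convex objectives whose minimizer over the convex hull of $\operatorname{St}(m,r)$ lies on the manifold. The answer has two parts.

**First, there is a limit on landing speed.** For large condition number $\kappa$ and large $m$, we construct objectives on which every successful algorithm must either make exponentially many queries or follow a prescribed route through the convex hull. The route consists of nearly singular matrices for about $\frac12\sqrt\kappa\log r$ steps. Its violation then decays by a factor of about $1-2/\sqrt\kappa$ per step, for about $\frac12\sqrt\kappa\log\kappa$ further steps. Queries with $B^\top B\succeq I$ cannot replace any of these steps.

**Second, the limit is attained.** InLand (Interior Landing) is an accelerated method with a rising floor on the singular values of its iterates. Its squared error decays like $(1-\kappa^{-1/2})^{2t}$, the optimal rate for unconstrained problems. Its violation decays with the same exponent. Once the squared error is of order $1/\kappa$, it can continue with feasible iterates alone.

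For LoRA, these results concern the basis subproblem. When both factors are free, the constraint that restricts information is the rank, and we prove a corresponding theorem for it.

### 1.1 Related Work and Positioning

Analyses of Landing establish stationarity and feasibility rates (Ablin et al., 2024; Schechtman et al., 2023; Zeng et al., 2026; Zhou et al., 2026) or local linear convergence (Sun et al., 2024). They bound the violation of a particular method from above. We bound it from below for all methods. Some structural assumption is needed for global guarantees, since Stiefel optimization is NP-hard (Lai et al., 2025).

Drori and Taylor (2022) determine the exact oracle complexity of smooth strongly convex minimization. Their bound counts all queries equally, so it leaves open whether many feasible queries can substitute for a few infeasible ones. We obtain the same leading constant while counting only the infeasible queries. Garber (2026) also proves lower bounds with one oracle type free, but counts sparse projections.

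Our construction starts from the shifted maximum of Nemirovski (1994). We smooth it by infimal convolution, as do Guzmán and Nemirovski (2015), and make it insensitive to small correlations, as do Woodworth and Srebro (2016). Hiding such a function behind a convex *wall* is an idea of Bubeck et al. (2019), who use one wall for nonsmooth parallel optimization. The new ingredient is a sequence of walls with moving centers and decreasing slopes. It confines informative queries at every scale without weakening the accelerated lower bound.

Without its singular-value floor, the main recursion of InLand is Prox-TMM (Upadhyaya et al., 2026), a proximal form of the triple momentum method (Van Scoy et al., 2018). Our potential is a variant of theirs. The floor makes the projection set nonconvex, and we show that the rate survives.

## 2 Problem Setup and Preliminaries

We consider
$$\min_{B\in\operatorname{St}(m,r)}f(B),\qquad \operatorname{St}(m,r)=\{B\in\mathbb R^{m\times r}:B^\top B=I_r\}.$$
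The convex hull of the manifold is $\mathcal K=\{B:\|B\|_{\rm op}\le1\}$. Unmarked norms and inner products are Frobenius, and logarithms are natural.

**Constraint violation.** Put $C(B)=B^\top B-I_r$. The violation of $B$ is $\|C(B)\|_{\rm op}$. Its *inward violation* is
$$\iota(B)=\max\{0,\,1-\sigma_r(B)^2\}\le\|C(B)\|_{\rm op}.$$

**Oracle model.** A query at any matrix $B$ returns $f(B)$ and the ambient gradient $\nabla f(B)$. Algorithms may be adaptive and randomized, with unlimited memory and computation. They know the strong convexity and smoothness constants $0<\mu<L$. We write $\kappa=L/\mu$.

**Spectral operations.** For a thin singular value decomposition $Z=\sum_{i=1}^r\sigma_i\phi_i\psi_i^\top$, let $\operatorname{clip}_\ell(Z)$ replace each $\sigma_i$ by the nearest point of $[\ell,1]$. For $Z$ of full column rank, $\operatorname{polar}(Z)=\operatorname{clip}_1(Z)$.

**Standard facts.** We use the following results (Nesterov, 2018; Beck and Teboulle, 2009).

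- **(F1)** If $h$ is convex and $L'$-smooth, then
$$h(x)\ge h(y)+\langle\nabla h(y),x-y\rangle+\frac{\|\nabla h(x)-\nabla h(y)\|^2}{2L'}.$$
- **(F2)** If $f$ is $\mu$-strongly convex and $L$-smooth, the map $x\mapsto x-\frac2{L+\mu}\nabla f(x)$ is $\frac{\kappa-1}{\kappa+1}$-Lipschitz.
- **(F3)** For such $f$, FISTA over a closed convex set returns after $k$ queries a point of the set with objective gap at most $2L\|x_0-x_*\|^2/(k+1)^2$.

## 3 The InLand Method

Set $\theta=\kappa^{-1/2}$ and $\omega=1-\theta$. Define an error schedule and a floor by
$$e_k=5r\,\omega^{2(k-1)},\qquad 
\ell_k=\begin{cases}1-10e_k,&e_k\le1/20,\\0,&\text{otherwise.}\end{cases}$$

> **Algorithm 1: InLand**
>
> 1. Run $\lceil2\sqrt\kappa\rceil$ FISTA steps over $\mathcal K$ from $0$. Call the result $Z_0$ and set $X_0=Z_0$.
> 2. For $k=0,1,\dots$, compute
> $$\begin{aligned}
> Y_k&=(X_k+\theta Z_k)/(1+\theta),\\
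> \widetilde Z_{k+1}&=\omega Z_k+\theta Y_k-(\theta/\mu)\nabla f(Y_k),\\
> Z_{k+1}&=\operatorname{clip}_{\ell_{k+1}}(\widetilde Z_{k+1}),\\
> X_{k+1}&=\omega^2X_k+(1-\omega^2)Z_{k+1}.
> \end{aligned}$$
> 3. *Optional feasible phase.* At the first $k$ with $e_k\le1/(2\kappa)$, leave step 2. Set $B_0=\operatorname{polar}(Z_k)$ and iterate
> $$B_{t+1}=\operatorname{polar}\Big(B_t-\tfrac2{L+\mu}\nabla f(B_t)\Big).$$

**The rising floor.** A squared error of $e_k$ by itself implies only a violation of order $\sqrt{e_k}$. The floor enforces a violation of order $e_k$, which doubles the landing exponent.

**Cost.** Each iteration uses one gradient and one thin singular value decomposition. InLand is designed to minimize infeasibility, and it does not save the arithmetic of a retraction.

## 4 Theoretical Analysis

We first bound the error and violation of InLand, and then show that these bounds are asymptotically optimal.

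**Assumption 4.1 (Strong convexity and tight relaxation).** The function $f:\mathbb R^{m\times r}\to\mathbb R$ is $\mu$-strongly convex and $L$-smooth. Its minimizer $B_*$ over $\mathcal K$ lies in $\operatorname{St}(m,r)$.

The point $B_*$ is then the unique global minimizer on the manifold. Tightness holds whenever a feasible point satisfies $\nabla f(B_*)+B_*\Lambda=0$ with $\Lambda\succeq0$.

**Theorem 4.2 (Convergence and feasibility of InLand).** *Under Assumption 4.1, the following hold for every $\kappa>1$ and $m\ge r$.*

*(i) In step 2, for every $k\ge1$,*
$$\|Z_k-B_*\|^2\le e_k,\qquad \|C(Y_k)\|_{\rm op}\le22\,(1+2\theta k)\,e_k.$$

*(ii) With the feasible phase, at most $\frac12\sqrt\kappa\log(r\kappa)+7\sqrt\kappa$ queries are infeasible, and*
$$\|B_t-B_*\|^2\le\kappa^{-1}(1-1/\kappa)^{2t}.$$

The next theorem is the main result. For $\eta\in(0,1]$, put
$$s=\frac{2+\eta}{\sqrt{(1+\eta)\kappa}},\qquad q=1-s,\qquad\text{so that}\qquad \frac2{\sqrt\kappa}\le s\le\frac2{\sqrt\kappa}\Big(1+\frac{\eta^2}8\Big).\tag{1}$$

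**Theorem 4.3 (Limit on landing speed).** *Let $\eta\in(0,1]$, $\kappa\ge10^4/\eta$ and $m\ge r^2\kappa^7$. Let $N$ be the number of integers $j\ge0$ with $rq^j\ge10^4/(\eta\kappa)$. There is a random $f$ satisfying Assumption 4.1 with the following property.*

*For every algorithm making at most $T\ge1$ queries, with probability at least $1-10r\kappa T\exp(-m/(r^2\kappa^7))$, one of these alternatives holds.*

*(a) Its output satisfies $\|\widehat B-B_*\|^2>1/\kappa$.*

*(b) Its queries contain a subsequence $B^{(0)},\dots,B^{(N-1)}$ with*
$$\iota(B^{(j)})\ge\begin{cases}1-400/(\eta\kappa),&rq^j\ge1,\\[2pt] rq^j/2,&rq^j<1.\end{cases}$$

The solution of the hard problem is a sum of $N$ hidden orthogonal components. After $j$ of them have been found, the remainder has squared norm $rq^j$. A query reveals the next component only if it lies close to a box spanned by the known ones. Every matrix near that box has a short column, which forces inward violation.

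Together, the two theorems determine how long an algorithm must spend above each violation level. Consider algorithms that make at most $e^{\sqrt m}$ queries and, for every $f$ satisfying Assumption 4.1, achieve $\|\widehat B-B_*\|^2\le1/\kappa$ with probability at least $1/2$. Let $\mathsf N(\epsilon)$ be the minimum, over these algorithms, of the worst-case number of queries whose violation exceeds $\epsilon$.

**Theorem 4.4 (Exact amount of infeasibility).** *Let $m\ge(r\kappa)^{16}$, $0\le\epsilon\le1/4$ and $\mathcal L=\log\big(r/\max\{\epsilon,1/\kappa\}\big)$. As $\kappa\to\infty$ and $\mathcal L\to\infty$, uniformly in the other parameters,*
$$\mathsf N(\epsilon)=\Big(\frac12+o(1)\Big)\sqrt\kappa\,\mathcal L.$$
*In particular, $\mathsf N(0)=(\frac12+o(1))\sqrt\kappa\log(r\kappa)$. InLand with its feasible phase attains these bounds simultaneously for all such $\epsilon$.*

Appendix B proves Theorem 4.2. Appendix C constructs the hard objective, and Appendix D derives Theorems 4.3 and 4.4.

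## 5 Consequences for Landing and LoRA

**The side of the manifold matters.** ProLand updates its basis by $B^+=B-\gamma D-\rho BC(B)$, with $B^\top D=0$. Zhou et al. (2026) derive the recursion
$$C^+=(1-2\rho)C+(\rho^2-2\rho)C^2+\rho^2C^3+\gamma^2D^\top D.$$
If $0<\rho\le1/4$ and $0\preceq C\preceq I$, then $C^+\succeq(1-4\rho)C\succeq0$. A trajectory that starts feasible and keeps $\|C\|_{\rm op}\le1$ therefore has $\iota=0$ throughout. On the objectives of Theorem 4.3, it needs exponentially many queries in $m$. The same holds for any method confined to $\|C\|_{\rm op}\le\epsilon<1$, once $\kappa$ is large enough in terms of $\epsilon$.

**Frozen and free coordinates.** Suppose the LoRA factor $A$ is frozen with $AA^\top=I$. Every objective $g$ in Assumption 4.1 has the form $g(B)=f(BA)$ for a $\mu$-strongly convex, $L$-smooth loss, namely
$$f(W)=g(WA^\top)+\tfrac\mu2\|W(I-A^\top A)\|^2.$$
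Since $\nabla f(BA)=\nabla g(B)A$, Section 4 applies to this basis subproblem.

When $A$ is free and $B$ has full column rank, put $S=(B^\top B)^{1/2}$. As Zhou et al. (2026) note, $(BS^{-1},SA)$ is a feasible pair with the same product. Violating orthogonality then provides no additional information about the loss. Violating the rank constraint does.

**Theorem 5.1 (Length of a high-rank warm-up).** *Let $m,n\ge2r$. Consider the $\mu$-strongly convex, $L$-smooth functions on $\mathbb R^{m\times n}$ whose unconstrained minimizer $W_*$ has rank $r$ and nonzero singular values in $[1,\sqrt2]$.*

*(i) Some algorithm makes $\frac12\sqrt\kappa\log(r\kappa)+O(\sqrt\kappa)$ unrestricted queries and then converges linearly to $W_*$ using only rank-$r$ queries.*

*(ii) Let $0<\eta<1/2$ and $\kappa\ge10^4/\eta^2$, and let $r$ be sufficiently large in terms of $\eta$ and $\kappa$. Suppose an algorithm makes at most $\exp(r^\eta)$ queries and achieves $\|\widehat W-W_*\|\le1$ with probability at least $1/2$ on every such function. Then on some such function, with probability at least $1/4$, it makes at least $(\frac12-\eta)\sqrt\kappa\log r$ queries of rank greater than $r$.*

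This is a worst-case counterpart to the benefit of full-rank warm starts observed by Lialin et al. (2024).

## 6 Conclusion

For strongly convex Stiefel problems with a tight relaxation, we have determined the necessary number of infeasible queries and the optimal landing exponent, including their leading constants. The queries that are required lie on the inward side of the manifold. Their violation cannot decay faster than about $1-2/\sqrt\kappa$ per step until it is roughly $1/\kappa$.

The lower bounds concern global minimization of worst-case, nonquadratic objectives in very high dimension. They do not bound the cost of finding a stationary point, and we make no empirical claims.

## Appendix A. Stiefel Geometry and Concentration

This appendix collects the estimates used for clipping, for the feasible phase and for hiding random directions.

Let $Z=\sum_i\sigma_i\phi_i\psi_i^\top$ and put $w_i=\phi_i^\top B_*\psi_i\in[-1,1]$. Since the $\psi_i$ form an orthonormal basis of $\mathbb R^r$,
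$$\|Z-B_*\|^2=\sum_{i=1}^r\big[(\sigma_i-w_i)^2+1-w_i^2\big].\tag{2}$$
A term with $w_i\le0$ is at least $1$. Hence
$$\|Z-B_*\|^2\le e<1\quad\Longrightarrow\quad w_i\ge\sqrt{1-e}\ge1-e\quad\text{for all }i.\tag{3}$$

**Lemma A.1 (Polar step).** *If $e=\|Z-B_*\|^2<1$, then $\|\operatorname{polar}(Z)-B_*\|^2\le e(1+e)$.*

*Proof.* By (2) and (3), the left side equals
$$\sum_i\frac{2(1-w_i^2)}{1+w_i}\le\frac{2e}{1+\sqrt{1-e}}.$$
The function $2/(1+\sqrt{1-e})$ is convex on $[0,1]$ and equals $1+e$ at both endpoints. ∎

Put $n_*=-(\theta/\mu)\nabla f(B_*)$. Under Assumption 4.1, $\langle n_*,Z-B_*\rangle\le0$ for all $Z\in\mathcal K$. Thus $B_*$ is the projection of $B_*+n_*$ onto $\mathcal K$.

**Lemma A.2 (Clipping from both sides).** *Let $e>0$. Put $\ell=1-10e$ if $e\le1/20$, and $\ell=0$ otherwise. Suppose $\|\widetilde Z-B_*-n_*\|^2\le2e$, and set $Z=\operatorname{clip}_\ell(\widetilde Z)$ and $n=\widetilde Z-Z$. Then*
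$$\|Z-B_*\|^2\le2e,\qquad\langle n,Z-B_*\rangle\ge0.$$
*Moreover, every $Z'$ with singular values in $[\ell,1]$ and $\|Z'-B_*\|^2\le2e$ satisfies*
$$\langle n,Z'-B_*\rangle\le2\langle n,Z-B_*\rangle.$$

*Proof.* Write $\widetilde Z=\sum_i\sigma_i\phi_i\psi_i^\top$. The map $\operatorname{clip}_0$ is the projection onto $\mathcal K$, so $\|\operatorname{clip}_0(\widetilde Z)-B_*\|^2\le2e$. If $\ell>0$, then (3) gives $w_i\ge1-2e=\ell+8e$. By (2), raising singular values to $\ell$ decreases the distance to $B_*$. This proves the first claim.

We check the other two claims for each singular component of $n$.

If $\sigma_i>1$, its coefficient is positive. We have $\phi_i^\top(Z-B_*)\psi_i=1-w_i\ge0$ and $\phi_i^\top(Z'-B_*)\psi_i\le1-w_i$, as required.

If $\sigma_i<\ell$, its coefficient is negative and $\ell\ge1/2$. Here $\phi_i^\top(B_*-Z)\psi_i=w_i-\ell\ge8e$. Since $\|Z'-Z\|^2\le8e$,
$$8e\ge\|Z'\psi_i-\ell\phi_i\|^2\ge2\ell^2-2\ell\,\phi_i^\top Z'\psi_i.$$
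Therefore $\phi_i^\top Z'\psi_i\ge\ell-8e$, and
$$\phi_i^\top(B_*-Z')\psi_i\le w_i-\ell+8e\le2(w_i-\ell).\qquad∎$$

**Lemma A.3 (Concentration).** *If $U$ is uniform on $\operatorname{St}(n,k)$ and $M$ is fixed, then $\Pr(|\langle U,M\rangle|>t\|M\|)\le2e^{-nt^2/6}$.*

*Proof.* A standard Gaussian $n\times k$ matrix factors as $G=US$, where $S=(G^\top G)^{1/2}$ is independent of $U$ and $\mathbb ES=cI$. We have
$$\mathbb E\operatorname{tr}S^2=nk,\qquad\mathbb E\operatorname{tr}S^4=nk(n+k+1)\le3n^2k.$$
Hölder's inequality gives $(nk)^3\le(ck)^2\cdot3n^2k$, so $c^2\ge n/3$. By Jensen's inequality,
$$\mathbb Ee^{\lambda c\langle U,M\rangle}\le\mathbb Ee^{\lambda\langle G,M\rangle}=e^{\lambda^2\|M\|^2/2}.$$
The Chernoff bound finishes the proof. ∎

## Appendix B. Proof of Theorem 4.2

We derive a one-step inequality, combine it with Lemma A.2 to contract a potential, and then bound the violation.

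### B.1 One-Step Inequality

Write $y_k=Y_k-B_*$ and $z_k=Z_k-B_*$. The function
$$\tilde f(y)=f(B_*+y)-f(B_*)-\langle\nabla f(B_*),y\rangle-\tfrac\mu2\|y\|^2$$
is convex and $(L-\mu)$-smooth, with minimum $0$ at $y=0$. Define
$$p_k=\frac\theta\mu\nabla\tilde f(y_k),\qquad
\chi_k=\frac{1-\theta^2}\theta y_k-p_k,\qquad
\Delta_k=\frac{1-\theta^2}\mu\Big(\tilde f(y_k)-\frac{\|\nabla\tilde f(y_k)\|^2}{2(L-\mu)}\Big).$$
Apply (F1) to the pairs $(y_k,0)$, $(0,y_k)$ and $(y_{k-1},y_k)$. This gives
$$\Delta_k\ge0,\qquad\langle p_k,\chi_k\rangle\ge\Delta_k,\qquad\langle p_k,\chi_k-\chi_{k-1}\rangle\ge\Delta_k-\Delta_{k-1}.\tag{4}$$

For $k\ge1$, put
$$n_k=\widetilde Z_k-Z_k,\qquad\nu_k=n_k-n_*,\qquad\zeta_k=z_k+\nu_k,\qquad h_k=-\langle n_*,z_k\rangle\ge0.$$
The updates give $p_k=\omega z_k-\zeta_{k+1}$ and
$$\frac{1-\theta^2}\theta(y_k-\omega^2y_{k-1})=(2\omega+\omega^2)z_k-\omega^3z_{k-1}.$$
Consequently $\chi_k-\omega^2\chi_{k-1}=\zeta_{k+1}+\omega z_k-\omega^2\nu_k$. Add the last two inequalities of (4) with weights $1-\omega^2$ and $\omega^2$. For $k\ge1$, the result is
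$$\Delta_k+\|\zeta_{k+1}\|^2\le\omega^2\big[\Delta_{k-1}+\|z_k\|^2-\omega\langle\nu_k,z_k\rangle+\langle\nu_k,\zeta_{k+1}\rangle\big].\tag{5}$$

### B.2 Contraction of the Potential

Define
$$\begin{aligned}\Phi_k&=\Delta_{k-1}+\|z_k\|^2+\tfrac12\|\nu_k\|^2+2\langle n_k,z_k\rangle+h_k\\
&=\Delta_{k-1}+\|\zeta_k\|^2-\tfrac12\|\nu_k\|^2-h_k.\end{aligned}$$
We prove by induction that $\Phi_k\le e_k$ and $\|\zeta_k\|^2\le2e_k$.

By (F3), $f(Z_0)-f(B_*)\le\mu r/2$. Since $Y_0=Z_0\in\mathcal K$, this gives $\|z_0\|^2\le r$ and $\tilde f(y_0)\le\mu r/2$. Hence $\Delta_0\le r/2$, and $\Delta_0\ge0$ implies $\|p_0\|^2\le r$. It follows that $\|\zeta_1\|^2\le4r$ and $\Phi_1\le5r=e_1$.

Assume both bounds at $k$. Lemma A.2 gives $\langle n_k,z_k\rangle\ge0$, so also $\langle\nu_k,z_k\rangle\ge0$. Inserting $\langle\nu_k,\zeta_{k+1}\rangle\le\frac12\|\nu_k\|^2+\frac12\|\zeta_{k+1}\|^2$ into (5) yields
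$$\|\zeta_{k+1}\|^2\le2\omega^2\Phi_k\le2e_{k+1}.$$

Lemma A.2 at step $k+1$ now gives $\|z_{k+1}\|^2\le2e_{k+1}$. Since $\ell_{k+1}\ge\ell_k$, we may take $Z'=Z_{k+1}$ in the lemma at step $k$. Thus
$$\begin{aligned}\langle\nu_k,\zeta_{k+1}\rangle&=\langle n_k,z_{k+1}\rangle+h_{k+1}+\langle\nu_k,\nu_{k+1}\rangle\\
&\le2\langle n_k,z_k\rangle+h_{k+1}+\tfrac12\|\nu_k\|^2+\tfrac12\|\nu_{k+1}\|^2.\end{aligned}$$
Substitution into (5) gives $\Phi_{k+1}\le\omega^2\Phi_k\le e_{k+1}$. This closes the induction and shows that $\|z_k\|^2\le\Phi_k\le e_k$.

### B.3 Violation and the Feasible Phase

Fix a unit vector $\xi\in\mathbb R^r$ and consider the affine function
$$\varphi(Z)=1-\langle B_*\xi,Z\xi\rangle=\tfrac12\big(1-\|Z\xi\|^2+\|(Z-B_*)\xi\|^2\big).$$
Since $1-\ell_k^2\le20e_k$, we have $\varphi(Z_k)\le11e_k$ for $k\ge1$. Also $\varphi(Z_0)\le2\le11e_0$. Unrolling the update gives
$$X_k=\omega^{2k}Z_0+(1-\omega^2)\sum_{j=1}^k\omega^{2(k-j)}Z_j.$$
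Therefore $\varphi(X_k)$ and $\varphi(Y_k)$ are at most $11(1+2\theta k)e_k$. Because $Y_k\in\mathcal K$,
$$0\le1-\|Y_k\xi\|^2\le2\varphi(Y_k).$$
This proves (i).

The feasible phase begins at some $k\le2+\frac12\sqrt\kappa\log(10r\kappa)$. Adding the FISTA queries gives the stated count. Lemma A.1 gives $\|B_0-B_*\|^2\le1/\kappa$.

Each later step equals a projected gradient step onto $\mathcal K$ followed by the polar map. The projected gradient step fixes $B_*$. By (F2) and Lemma A.1, a squared error of at most $1/\kappa$ is multiplied by at most
$$\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\Big(1+\frac1\kappa\Big)\le\Big(1-\frac1\kappa\Big)^2.$$
This proves (ii). ∎

## Appendix C. An Objective That Forces a Path

The construction works in any finite-dimensional Euclidean space. Section C.1 defines it, Section C.2 describes what one query reveals, and Section C.3 treats adaptive algorithms.

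### C.1 Construction

Let $\eta\in(0,1]$ and $\kappa\ge10^4/\eta$, with $s,q$ as in (1). Put $\alpha=1+\eta$ and $\beta=\sqrt{\eta\kappa}\ge100$. Given $v_0>0$ and $N\ge1$, set $v_j=v_0q^j$ for $j<N$ and $v_N=0$. Define
$$a_i=\sqrt{v_{i-1}-v_i},\qquad\tau_i=\frac1{N\kappa^2}\sqrt{\frac{v_{N-1}}{v_{i-1}}}\qquad(1\le i\le N),$$
$$g_i=\frac{v_i+\alpha v_{i-1}}{a_i}\qquad(1\le i<N).$$
For $i<N$ we have $a_i^2=sv_{i-1}$, and hence
$$g_i\le3\sqrt{v_{i-1}/s},\qquad a_i+g_i=\frac{1+\alpha}{s}\,a_i=\sqrt{\alpha\kappa}\,a_i.\tag{6}$$

Let $u_1,\dots,u_N$ be orthonormal. In this appendix, $x_i,y_i,z_i$ denote the coordinates of vectors $x,y,z$ along $u_i$. Define centers and boxes by
$$c_j=\sum_{i\le j}a_iu_i,\qquad\mathcal B_j=\Big\{\sum_{i\le j}t_ia_iu_i:0\le t_i\le1\Big\}.$$
We use the following convex approximation to the distance from $\mathcal B_j$:
$$d_j(y)=\max_{\|z\|\le1}\Big\{\langle z,y\rangle-\sum_{i\le j}a_i\max(z_i,\tau_i)\Big\}-\sum_{i>j}a_i\tau_i.$$
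Its subgradients are the maximizers $z$. With all $\tau_i$ replaced by zero, it would equal $\operatorname{dist}(y,\mathcal B_j)$. Since $\sum_ia_i\tau_i\le\kappa^{-2}\sqrt{v_{N-1}}$,
$$d_N\le d_j,\qquad\operatorname{dist}(y,\mathcal B_j)\le d_j(y)+\kappa^{-2}\sqrt{v_{N-1}}.\tag{7}$$

Define base quadratics $Q_k$, chain pieces $P_k$ and walls $W_{k,j}$ by
$$\begin{aligned}
Q_k(y)&=\tfrac12\|y-c_k\|^2-\tfrac12v_k,\\
P_k(y)&=Q_k(y)+g_k(a_k-y_k),\\
W_{k,j}(y)&=Q_k(y)-\eta v_k+\beta\sqrt{v_k}\,d_j(y).
\end{aligned}$$
Let $F_j$ be the maximum of the $P_k$ with $1\le k\le\min(j,N-1)$ and the $W_{k,j}$ with $0\le k\le j$. Finally, set
$$f_j(x)=\min_y\Big\{F_j(y)+\frac{\kappa-1}2\|x-y\|^2\Big\},\qquad f=f_N.\tag{8}$$
The function $f_j$ depends on the directions only through $u_1,\dots,u_j$.

Each $F_j$ is $1$-strongly convex. Its Moreau envelope $f_j$ is therefore $(\kappa-1)$-smooth and $(\kappa-1)/\kappa$-strongly convex. Multiplying by a constant gives any prescribed $\mu,L$ with ratio $\kappa$.

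We have $Q_k(c_N)=P_k(c_N)=0$ and $d_N(c_N)\le0$, so $F_N(c_N)\le0$. On the other hand, $F_N\ge W_{N,N}=\frac12\|\cdot-c_N\|^2$. Thus $c_N$ minimizes both $F_N$ and $f$.

**Proposition C.1 (Forced path).** *Suppose the orthonormal vectors $u_i$ are random and independent, and that*
$$\Pr\big(|\langle u_i,y\rangle|>\tau_i\|y\|\big)\le2e^{-H}$$
*for every $i$ and every fixed $y$. Run any algorithm with at most $T\ge1$ queries on $f$. With probability at least $1-10NTe^{-H}$, either its output satisfies $\|\widehat x-c_N\|^2\ge v_{N-1}/2$, or its queries contain a subsequence $x^{(0)},\dots,x^{(N-1)}$ in which each term has the form*
$$\Big(1-\frac1\kappa\Big)x^{(j)}=\sum_{i\le j}t_ia_iu_i+E,\qquad|t_i|\le1,\quad\|E\|\le\frac{13\sqrt{v_j}}\beta.\tag{9}$$

### C.2 What One Query Reveals

Fix a *stage* $j<N$ and a query $x$. Let $y$ be the minimizer in (8) for $f_j$. Then $(\kappa-1)(x-y)$ is a convex combination of subgradients of the active pieces. Since $\partial d_j(y)$ is convex, we may use one common $z\in\partial d_j(y)$ in all walls. This gives
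$$(\kappa-1)x=\kappa y-\sum_{i\le j}b_iu_i+\gamma z,\qquad0\le b_i\le a_i+g_i.\tag{10}$$
Here $\gamma\ge0$ is at most the largest $\beta\sqrt{v_k}$ among active walls, and is zero if no wall is active. Fix a measurable choice of this representation that depends only on $x,u_1,\dots,u_j$.

The *level* of a piece is its value at $y$ minus $Q_j(y)+v_j$. Let $M$ be the level of $F_j$, and put $D=\operatorname{dist}(y,\mathcal B_j)$. The level of the wall $W_{j,j}$ gives
$$-\alpha v_j+\beta\sqrt{v_j}\,d_j(y)\le M.\tag{11}$$

We use two further terms.

- The query is *shielded at stage $j$* if $M\ge(\alpha+1/\kappa)v_j$.
- The pair $(y,z)$ is *good* if $|y_i|\le\tau_iD$ and $|z_i|\le\tau_i$ for all $i>j$.

**Lemma C.2 (Shielded queries reveal no new direction).** *If $x$ is shielded at stage $j$ and its pair is good, then $f(x)=f_j(x)$ and $\nabla f(x)=\nabla f_j(x)$.*

*Proof.* Because $z_i\le\tau_i$ for $i>j$, the vector $z$ attains the value $d_j(y)$ in the definition of $d_N(y)$. By (7), $d_N(y)=d_j(y)$ and $z\in\partial d_N(y)$. The pieces with index at most $j$ therefore keep their values and chosen subgradients in $F_N$. It remains to show that every piece with index $k>j$ has level at most $M$.

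For $k>j$,
$$Q_k(y)=Q_j(y)+v_j-v_k-\sum_{i=j+1}^ka_iy_i.\tag{12}$$
By (7), (11) and $\alpha v_j\le M$,
$$\sqrt{v_j}\,D\le2M/\beta+v_j/\kappa^2\le M.$$
A geometric sum gives $\sum_{i>j}a_i\le3\sqrt{v_j/s}$. Using (6) and $\tau_i\le\kappa^{-2}$, we obtain
$$\sum_{i>j}a_i|y_i|+\max_{j<k<N}g_k|y_k|\le6\kappa^{-2}D\sqrt{v_j/s}\le\frac M{3\kappa},\tag{13}$$
where an empty maximum is zero.

By (12) and (13), the level of $P_k$ is at most $\alpha v_j+M/(3\kappa)$. Shielding gives
$$\alpha v_j\le M-\frac{M}{\alpha\kappa+1}\le M-\frac M{3\kappa},$$
so this level is at most $M$.

For the wall $W_{k,N}$, put $\lambda=\sqrt{v_k/v_j}\le\sqrt q\le1-\kappa^{-1/2}$. Apart from the error bounded in (13), its level is
$$\begin{aligned}-\alpha v_k+\beta\sqrt{v_k}\,d_j(y)
&=\lambda\big(-\alpha v_j+\beta\sqrt{v_j}\,d_j(y)\big)+\lambda(1-\lambda)\alpha v_j\\
&\le M-(1-\lambda)^2M\le M-M/\kappa.\end{aligned}$$

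Hence $F_N(y)=F_j(y)$ and $(\kappa-1)(x-y)\in\partial F_N(y)$. The two envelopes have the same minimizer $y$, the same value, and the same gradient $(\kappa-1)(x-y)$. ∎

**Lemma C.3 (Unshielded queries lie near the box).** *If $x$ is not shielded at stage $j$, then it has the form (9). If its pair is also good, then $|x_{j+1}|\le\kappa^{-2}\sqrt{v_j}$.*

*Proof.* By (11) and (7),
$$d_j(y)\le5\sqrt{v_j}/\beta,\qquad D\le6\sqrt{v_j}/\beta.$$

We next bound $\gamma$. For $k<j$, every $y'\in\mathcal B_j$ satisfies $\langle y'-c_j,c_j-c_k\rangle\le0$. Therefore
$$Q_k(y)-Q_j(y)=\langle y-c_j,c_j-c_k\rangle\le D\sqrt{v_k}.$$
If wall $k$ is active, then $W_{k,j}(y)\ge W_{j,j}(y)$, so
$$\eta(v_k-v_j)\le D\sqrt{v_k}+\beta(\sqrt{v_k}-\sqrt{v_j})\,d_j(y)\le6\sqrt{v_kv_j}.$$
This forces $\sqrt{v_k}\le7\sqrt{v_j}/\eta$, which also holds for $k=j$. Since $\beta^2=\eta\kappa$, we obtain $\gamma/\kappa\le7\sqrt{v_j}/\beta$.

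Let $\bar y$ be the projection of $y$ onto $\mathcal B_j$, and put $E=y-\bar y+\gamma z/\kappa$. Then $\|E\|\le13\sqrt{v_j}/\beta$, and (10) reads
$$(1-1/\kappa)x=\bar y-\sum_{i\le j}(b_i/\kappa)u_i+E.$$
By (6), $0\le b_i/\kappa\le a_i$, which proves (9).

For a good pair, $|\langle u_{j+1},E\rangle|\le13\kappa^{-2}\sqrt{v_j}/\beta$. This gives the last claim. ∎

**Lemma C.4 (One direction at a time).** *If $1\le j<N$ and $x_j\le\kappa^{-2}\sqrt{v_{j-1}}$, then $x$ is shielded at stage $j$.*

*Proof.* If $y_j>0$, then $z_j\ge0$. Otherwise, replacing $z_j$ by zero would increase the objective defining $d_j(y)$. In either case, whether or not $y_j>0$, (10) gives
$$y_j\le\kappa^{-2}\sqrt{v_{j-1}}+(a_j+g_j)/\kappa.$$
The choice of $s$ means that $(1+\alpha)^2=\alpha\kappa s^2$. Thus
$$\frac{g_j(a_j+g_j)}\kappa=\frac{(1+\alpha-s)(1+\alpha)}{s\kappa}v_{j-1}=\alpha sv_{j-1}-\frac{1+\alpha}\kappa v_{j-1}.$$
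Also $g_j\kappa^{-2}\sqrt{v_{j-1}}\le v_{j-1}/\kappa$ by (6). The level of $P_j$ is therefore
$$\alpha v_{j-1}-g_jy_j\ge\alpha v_j+\frac\alpha\kappa v_{j-1}\ge\Big(\alpha+\frac1\kappa\Big)v_j.\qquad∎$$

### C.3 Proof of Proposition C.1

Condition on the algorithm's random seed. Run the algorithm against a simulated oracle that starts at stage $j=0$ and treats a query $x$ as follows.

1. Compute its pair at stage $j$. If $x$ is shielded, answer using $f_j$.
2. Otherwise record $x^{(j)}=x$. If $j=N-1$, stop. If $j<N-1$, increase $j$ by one, compute the pair at the new stage, and answer using the new $f_j$.

Everything computed before the simulation enters stage $i$ depends only on $u_1,\dots,u_{i-1}$. It is therefore independent of $u_i$.

At most $2T$ pairs are computed. Apply the concentration hypothesis to $y-\bar y$ and $z$ for each pair, noting that $y_i=\langle u_i,y-\bar y\rangle$ for $i>j$. If the algorithm returns before the simulation stops, also apply it to $w=\widehat x-c_{N-1}$ and $u_N$. A union bound shows that, except with probability
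$$2N(4T+1)e^{-H}\le10NTe^{-H},$$
all pairs are good and any such output satisfies $|\langle u_N,w\rangle|\le\|w\|/2$.

On this event, Lemmas C.3 and C.4 show that each answered query is shielded at the stage used to answer it. By Lemma C.2, every simulated answer equals the true answer. The real and simulated runs therefore agree until the simulation ends.

If the simulation stops, Lemma C.3 supplies the required subsequence. Otherwise,
$$\|\widehat x-c_N\|^2=\|w-a_Nu_N\|^2\ge\|w\|^2-a_N\|w\|+a_N^2\ge\tfrac34v_{N-1}.\qquad∎$$

## Appendix D. Proofs of the Complexity Bounds

We now choose the directions so that the minimizer is feasible while every point of the form (9) is infeasible.

### D.1 Proof of Theorem 4.3

Take $v_0=r$ and $N$ as in the theorem. Let $V_j$ be the diagonal $r\times r$ matrix whose $l$-th entry is $\min\{1,\max\{0,v_j-l+1\}\}$. These matrices decrease from $V_0=I$ to $V_N=0$, and $\operatorname{tr}V_j=v_j$. Put $S_i=(V_{i-1}-V_i)^{1/2}$, so that $\|S_i\|=a_i$.

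By (1), $N\le\frac12\sqrt\kappa\log(r\kappa)$. Hence $N\le r\kappa$. Using $\log^3x\le11\sqrt x$ for $x\ge1$, we also get $N^3\le2r\kappa^2$.

Choose $N$ disjoint blocks of $m_0=\lfloor m/N\rfloor\ge r$ rows. Let $U_i$ be independent uniform Stiefel matrices supported on these blocks, and set $u_i=U_iS_i/a_i$. The $u_i$ are orthonormal, and
$$c_N^\top c_N=\sum_iS_i^2=I.$$
Thus $f$ satisfies Assumption 4.1 with $B_*=c_N$.

Since $\|yS_i\|\le a_i\|y\|$, Lemma A.3 verifies the hypothesis of Proposition C.1 with
$$H=\frac{m_0}6\min_i\tau_i^2\ge\frac m{12N}\cdot\frac{10^4}{r\kappa^5N^2}\ge\frac m{r^2\kappa^7}.$$
The first alternative of the proposition implies (a), because $v_{N-1}/2>1/\kappa$.

For the second alternative, let $Z=\sum_{i\le j}t_iU_iS_i$ be the main term in (9). Then
$$Z^\top Z=\sum_{i\le j}t_i^2S_i^2\preceq I-V_j.$$

*Case $v_j\ge1$.* The first $\lfloor v_j\rfloor\ge v_j/2$ columns of $Z$ vanish. One of these columns of $x^{(j)}$ has squared norm at most
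$$\Big(\frac\kappa{\kappa-1}\Big)^2\frac{338}{\beta^2}\le\frac{400}{\eta\kappa}.$$

*Case $v_j<1$.* The first column of $Z$ has norm at most $1-v_j/2$. Since $v_j\ge10^4/\beta^2$, we have $\|E\|\le0.13v_j$ and $\kappa/(\kappa-1)\le1+0.0002v_j$. The first column of $x^{(j)}$ therefore has norm at most $1-v_j/3$. Its squared norm is at most $1-v_j/2$.

The smallest singular value is at most the norm of any column, so (b) follows. ∎

### D.2 Proof of Theorem 4.4

*Upper bound.* For $\epsilon\le1/\kappa$, use Theorem 4.2(ii). For larger $\epsilon$, put $t=2\theta(k-1)$. Theorem 4.2(i) gives
$$\|C(Y_k)\|_{\rm op}\le110\,r(3+t)e^{-t}.$$
This is at most $\epsilon$ once $t\ge\mathcal L+\log\mathcal L+O(1)$. Including the FISTA steps, at most $\frac12\sqrt\kappa\,(\mathcal L+\log\mathcal L+O(1))$ queries have violation above $\epsilon$.

*Lower bound.* Apply Theorem 4.3 with $\eta=1/\log\kappa$. For $m\ge(r\kappa)^{16}$ and $T\le e^{\sqrt m}$, its exceptional probability is below $1/4$. An admissible algorithm therefore satisfies (b) with positive probability.

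Put $\underline v=10^4(\log\kappa)/\kappa$. Every $j$ with $rq^j\ge\max\{3\epsilon,\underline v\}$ contributes a query with violation greater than $\epsilon$. The number of such $j$ is at least
$$\frac{\log\big(r/\max\{3\epsilon,\underline v\}\big)}{|\log q|},\qquad\text{where }|\log q|=\frac{2+o(1)}{\sqrt\kappa}.$$
If $3\epsilon\ge\underline v$, the numerator is $\mathcal L-\log3$. Otherwise it is $\log(r\kappa)-O(\log\log\kappa)\ge(1-o(1))\mathcal L$. ∎

### D.3 Proof of Theorem 5.1

*Part (i).* Run steps 1 and 2 of Algorithm 1 on the whole space, without projection or clipping. Sections B.1 and B.2 apply with $n_k=n_*=0$. Since $\|W_*\|^2\le2r$, they give
$$\|Z_k-W_*\|^2\le10r\,\omega^{2(k-1)}.$$
This falls below $1/(32\kappa)$ within the stated number of queries.

Let $X$ be a best rank-$r$ approximation of a matrix $Z$, and put $e=\|Z-W_*\|^2$. Then $\|X-W_*\|^2\le4e$. Let $P$ and $P'$ project onto the complements of the retained left and right singular subspaces. Since $Z-X=P(Z-X)P'$,
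$$\|X-W_*\|^2=e-\|Z-X\|^2+2\langle Z-X,PW_*P'\rangle\le e+\|PW_*P'\|^2.$$
Moreover,
$$PW_*P'=P(W_*-X)W_*^\dagger(W_*-X)P',\qquad\|W_*^\dagger\|_{\rm op}\le1.$$
Hence $\|X-W_*\|^2\le e(1+16e)$.

Truncating $Z_k$ therefore leaves a squared error of at most $1/(16\kappa)$. By (F2), each subsequent gradient step followed by truncation multiplies the squared error by at most $(1-1/\kappa)^2$.

*Part (ii).* Take $v_0=r/2$, and let $N$ count the $j\ge0$ with $v_0q^j\ge r^\eta$. By (1) and the bounds on $\eta$ and $\kappa$, for large $r$,
$$N\ge\frac{\sqrt\kappa}2\Big(1-\frac\eta{10}\Big)\big((1-\eta)\log r-\log2\big)\ge\Big(\frac12-\eta\Big)\sqrt\kappa\log r.$$

For large $r$, we also have $a_i^2\ge sv_{i-1}\ge1$. Put $k_i=\lfloor2a_i^2\rfloor$ and $\lambda_i=\sqrt{2a_i^2/k_i}$. Then $k_i\ge a_i^2$, $\lambda_i\in[1,\sqrt2]$ and $\sum_ik_i\le r$.

On disjoint diagonal blocks of sizes $2k_i$, place
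$$R_i=\begin{pmatrix}0&U_i\\U_i^\top&0\end{pmatrix},\qquad u_i=\frac{R_i}{\sqrt{2k_i}},$$
where the $U_i$ are independent uniform orthogonal matrices. Each $R_i$ has eigenvalues $1$ and $-1$, both with multiplicity $k_i$, and $a_iu_i=\lambda_iR_i/2$.

Let $W_0$ equal $\lambda_iI/2$ on block $i$, the identity on one further block of size $r-\sum_ik_i$, and zero elsewhere. Use the objective $W\mapsto f(W-W_0)$. Its minimizer $W_0+c_N$ has blocks $\lambda_i(I+R_i)/2$ together with the identity block. It therefore has rank $r$ and the required singular values.

Lemma A.3 gives $\Pr(|\langle u_i,y\rangle|>t\|y\|)\le2e^{-k_i^2t^2/6}$. For fixed $\kappa$ we have $N=O(\log r)$, so for large $r$,
$$\frac{k_i^2\tau_i^2}6\ge\frac{s^2r^{2\eta}}{6N^2\kappa^4}\ge2r^\eta.$$
Proposition C.1 now applies with exceptional probability at most $1/4$. Its first alternative contradicts success, since $v_{N-1}/2>1$. The subsequence (9) therefore occurs with probability at least $1/4$.

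The $j$-th query in this subsequence has the form
$$W_0+\sum_{i\le j}t_i'\lambda_iR_i/2+E',\qquad t_i'\in\mathbb R,\quad\|E'\|^2\le v_j/50.$$
Without $E'$, block $i$ has at least $k_i$ singular values of size at least $1/2$ when $i\le j$, and $2k_i$ when $i>j$. Including the identity block, there are at least $r+\sum_{i>j}k_i\ge r+v_j$ of them.

If the query had rank at most $r$, the Eckart–Young theorem would give $\|E'\|^2\ge v_j/4$, a contradiction. All $N$ queries therefore have rank greater than $r$. Averaging over the random objective yields a fixed objective on which this happens with probability at least $1/4$. ∎
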